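\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\cone}{cone}
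\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{\bf Continuous Maximum Entropy Distributions in Strongly Polynomial Time:
Orbits of Compact and Noncompact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\cO(F)$ be an adjoint orbit of a compact connected Lie group of dimension $d$, and let $A$ lie in the relative interior of its convex hull, with $F$ and $A$ given in a Cartan subalgebra.
We compute the maximum entropy distribution on $\cO(F)$ with mean $A$, to accuracy $\eps$, by a deterministic algorithm that performs $\poly(d,\log\eps^{-1})$ arithmetic operations on numbers of polynomial length.
The operation count does not depend on $F$ or $A$.
The earlier algorithm of Leake and Vishnoi \cite{LV} has a cost polynomial in the bit length of $F$ and $A$ and in the reciprocal of the distance from $A$ to the boundary, and it calls an integration oracle.
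Our algorithm also applies beyond compact groups: it handles the coadjoint orbits of any connected Lie group that carry a Gibbs measure and satisfy a nondegeneracy condition, which is automatic in the compact case.
The main ingredient is a strongly polynomial algorithm that evaluates the Harish-Chandra integral to high relative accuracy.
It rests on an approximate factorization of string polytopes whose parameters lie on widely separated scales.
\end{abstract}

\tableofcontents

\section{Introduction}

A Lie group $G$ acts linearly on the dual $\g^*$ of its Lie algebra, and the orbits
\[
  \cO(F):=\{F\circ\Ad_g : g\in G\}
\]
are called \emph{coadjoint orbits}.
Many families of matrices with prescribed spectral data have this form.
The unitary group gives the Hermitian matrices with fixed eigenvalues.
The real symplectic group, which is not compact, gives the covariance matrices with fixed symplectic eigenvalues.
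Every coadjoint orbit carries a canonical invariant measure $\mu_F$, its Liouville measure.
If $G$ is compact, an invariant inner product identifies coadjoint with adjoint orbits, and we scale $\mu_F$ to be the uniform probability measure.
Section \ref{sec:prelim} contains the definitions we need.

\paragraph{The problem.}
Among all probability densities with respect to $\mu_F$ that have a prescribed mean $A$, we want the one of largest entropy.
It is proportional to $e^{-\ip{Y^\star}{X}}$, where $Y^\star\in\g$ minimizes the convex function
\begin{equation}\label{eq:dual}
  f_A(Y):=\ip{Y}{A}+\cE_F(Y),\qquad
  \cE_F(Y):=\log\int_{\cO(F)}e^{-\ip{Y}{X}}\,d\mu_F(X).
\end{equation}
These densities are the Gibbs states of Souriau \cite{Souriau}.
The computational task is to minimize $f_A$ up to an additive error $\eps$.

\paragraph{The compact case.}
Leake and Vishnoi introduced this task for rank-$k$ projections \cite{LV0} and then treated all compact connected groups \cite[Theorem 3.2]{LV}.
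They take $F$ and $A$ in a Cartan subalgebra, with $A$ at distance at least $\eta$ from the relative boundary of $\hull\cO(F)$.
Given an oracle for $\cE_F$, their algorithm runs in time polynomial in $d=\dim\g$, in $\log\eps^{-1}$, in $\eta^{-1}$, and in the bit length of $F$ and $A$.
For the classical groups they obtain the oracle from determinantal forms of the Harish-Chandra formula.
The cost of such an evaluation grows with the size of its arguments \cite[Theorem 4.5]{LV0}.
Sampling from the resulting distribution was later addressed for the unitary group in \cite{LMV}.

\paragraph{Our contribution.}
Theorem \ref{thm:main} solves the same problem, with no oracle, in $\poly(d,\log\eps^{-1})$ arithmetic operations.
Neither $\eta$ nor the bit length of the input appears in this count, even logarithmically.
The theorem also covers noncompact groups.
Rounding the input cannot give such a bound, since an arbitrarily small change may push $A$ out of the convex hull.
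Moreover, the number of digits lost to cancellation in the Harish-Chandra formula is not bounded by any function of $d$.
We use the following tools.
\begin{enumerate}
\item \textbf{Factorization of the orbital integral (Proposition \ref{prop:factor}).}
Neeb \cite{Neeb26} recently classified the orbits on which $\cE_F$ is finite somewhere.
His results reduce the integral in \eqref{eq:dual} to an integral over a compact group, divided by a product of linear forms.

\item \textbf{String polytopes (Section \ref{sec:string}).}
The compact integral is an exponential integral over one of Littelmann's string polytopes \cite{Littelmann}.
In type $A$ these are the Gelfand--Tsetlin polytopes used in \cite{LMV}.
What matters here is that their constraint matrices have bounded integer entries.

\item \textbf{A scale-free bounding box (Lemma \ref{lem:box}).}
We measure each simple root of $Y$ in its own unit, determined by $A-F$.
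In these units the optimum lies in a box of side at most $d/2$, for every $F$ and $A$.

\item \textbf{Separation of scales (Section \ref{sec:separation}).}
This is the main new step.
Suppose that the sorted parameters of the integral have a large multiplicative gap.
We show that widening the gap by a factor $\tau$ multiplies the integral by a computable integer power of $\tau$, up to a small relative error that is uniform in $\tau$.
Thus all gaps can be narrowed, and an arbitrary input can be exchanged for a short one.
\end{enumerate}
Section \ref{sec:applications} works out examples for unitary, real symplectic and solvable groups.

\paragraph{Connection to scaling problems.}
Our notion of efficiency is the one Linial, Samorodnitsky and Wigderson \cite{LSW} achieved for matrix scaling, which is a discrete maximum entropy problem.
For frame scaling it was achieved by Dadush and Ramachandran \cite{DR}, improving on \cite{DTK}.
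In both problems the partition function is an easily evaluated polynomial.
Here, evaluating it is the main difficulty.
For discrete distributions, Straszak and Vishnoi \cite{SV} removed the dependence on the distance to the boundary under a condition on the facets, with running time polynomial in the bit length.
The idea of exchanging long numbers for short ones goes back to Frank and Tardos \cite{FT}, and Vavasis and Ye \cite{VY} split the variables of a linear program at large multiplicative gaps.
Demmel and Koev \cite{DK} evaluate Schur functions, the discrete counterparts of our integrals, to high relative accuracy at a cost that depends on the partition.

\section{Preliminaries}\label{sec:prelim}

Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\ip{Y}{X}$ is the pairing of $Y\in\g$ with $X\in\g^*$.
Accuracy parameters supplied as input are powers of $1/2$.

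\subsection{Model of computation}

An \emph{arithmetic operation} is an addition, subtraction, multiplication, division or comparison of rational numbers.
No floor, exponential or logarithm operation is available.
We require every intermediate number to have bit length polynomial in the total length of the input.
A number of absolute value at most $2^k$ can be rounded to a multiple of $2^{-k}$ by bisection, in $O(k)$ operations.
Gaussian elimination takes polynomially many operations in this model \cite[Section 1.4]{GLS}.
By a theorem of Tardos \cite{Tardos}, a linear program can be solved with a number of operations polynomial in the bit length of its constraint matrix alone.

\subsection{Lie theory}

\paragraph{Cartan subalgebras and roots.}
Let $G$ be a connected Lie group.
A subalgebra of $\g$ is \emph{compactly embedded} if the maps $e^{\ad Y}$, for $Y$ in the subalgebra, generate a relatively compact group.
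Let $\ft$ be a compactly embedded Cartan subalgebra.
For compact $G$ this is the Lie algebra of a maximal torus.
We have $\g=\ft\oplus[\ft,\g]$, and we identify $\ft^*$ with the annihilator of $[\ft,\g]$.
A \emph{root} is a nonzero $\beta\in\ft^*$ for which the space
\[
  \g^\beta:=\{U\in\g_\C : [Y,U]=i\beta(Y)U\text{ for all }Y\in\ft\}
\]
is nonzero.
There is a unique maximal compactly embedded subalgebra containing $\ft$, and its roots are called \emph{compact}.
They form a root system $R$, whose Weyl group $W$ acts on $\ft$ through elements of $G$.
See \cite[Sections 1 and 4]{Neeb26} for these facts.

Let $\alpha_1,\dots,\alpha_r$ be the simple roots of $R$, and let $n$ be the number of positive roots.
We write $\alpha^\vee$ for coroots, $\omega_i$ and $\omega_i^\vee$ for fundamental weights and coweights, and $\rho:=\sum_i\omega_i$.
An element $Y\in\ft$ is \emph{dominant} if all $\alpha_i(Y)\ge0$.
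An element $F\in\ft^*$ is \emph{antidominant} if all $\ip{\alpha_i^\vee}{F}\le0$.

\paragraph{The weights of an orbit.}
Fix $F\in\ft^*$.
List each noncompact root $\beta$ as many times as the Hermitian form $U\mapsto F(i[U,\overline U])$ on $\g^\beta$ has positive eigenvalues.
The resulting list $\beta_1,\dots,\beta_m$ consists of the \emph{noncompact weights} of $F$.
They are weights of $\ft$ on the tangent space of $\cO(F)$ at $F$, and $n+m\le d/2$.

\begin{definition}[\textbf{Nondegeneracy}]
We call $F\in\ft^*$ \emph{nondegenerate} if $W$ permutes its list of noncompact weights.
\end{definition}

\paragraph{The Harish-Chandra integral.}
Let $K$ be a compact connected semisimple group with root system $R$.
We identify $y,\lambda\in\R^r$ with $Y=\sum_i y_i\omega_i^\vee$ and $\sum_j\lambda_j\omega_j$, and define
\begin{equation}\label{eq:Z}
  Z(y;\lambda):=\int_K e^{\ip{Y}{k\lambda-\lambda}}\,dk,\qquad
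  \Psi(y;\lambda):=\sum_{w\in W}\det(w)\,e^{\ip{Y}{w\lambda-\lambda}},
\end{equation}
where $dk$ is the Haar probability measure.
If $R$ is empty, then $Z=1$.
For $y,\lambda>0$, Harish-Chandra's formula \cite{HC} reads
\begin{equation}\label{eq:HC}
  Z(y;\lambda)=\Psi(y;\lambda)\prod_{\alpha>0}\frac{\ip{\alpha^\vee}{\rho}}{\alpha(Y)\ip{\alpha^\vee}{\lambda}}.
\end{equation}
Kostant's convexity theorem \cite{Kostant} says that restriction to the Cartan subalgebra maps $K\lambda$ onto $\hull(W\lambda)$.

\section{Framework and Results}

\subsection{The Maximum Entropy Program and Duality}

The primal program maximizes $-\int\nu\log\nu\,d\mu_F$ over probability densities $\nu$ with mean $A$.
The dual program minimizes \eqref{eq:dual}.
We say that $\cO(F)$ \emph{carries a Gibbs measure} if $\cE_F(Y)<\infty$ for some $Y\in\g$.
Otherwise $f_A\equiv+\infty$ and there is nothing to compute.

When $G$ is not compact, we adopt the normalization that $\cO(F)$ spans $\g^*$.
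This is arranged by dividing $\g$ by the ideal that the orbit annihilates, which changes neither the orbit nor its measure.
If the orbit carries a Gibbs measure, then $\g$ has a compactly embedded Cartan subalgebra \cite[Section 1]{Neeb26}, and the following holds.

\begin{theorem}[\textbf{Neeb} {\cite[Theorem 1 and Section 6.3]{Neeb26}, \cite{Neeb96}}]\label{thm:neeb}
Suppose that $F\in\ft^*$ and that $\cO(F)$ carries a Gibbs measure.
There is a $W$-invariant set $\Delta_p^+$, containing one root from each pair $\pm\beta$ of noncompact roots, to which all noncompact weights of $F$ belong.
The open cone in $\ft$ on which all roots in $\Delta_p^+$ are positive is nonempty.
For $Y$ in this cone and outside the root hyperplanes,
\begin{equation}\label{eq:DH}
  e^{\cE_F(Y)}=c\sum_{w\in W}
  \frac{e^{-\ip{Y}{wF}}}{\prod_{\alpha\in R:\,\ip{\alpha^\vee}{F}<0}(w\alpha)(Y)\ \prod_{j=1}^m(w\beta_j)(Y)},
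\end{equation}
where $c>0$ does not depend on $Y$.
\end{theorem}

For compact groups, \eqref{eq:DH} is the Duistermaat--Heckman formula \cite{DH}.

Strong duality is also known in this generality \cite[Theorems 2 and 2.5]{Neeb26}.
For $A$ in the relative interior of $\hull\cO(F)$, there is a $Y^\star$ such that $\nu_{Y^\star}$ has mean $A$, where $\nu_Y(X):=e^{-\ip{Y}{X}-\cE_F(Y)}$.
Substituting this density gives
\[
  f_A(Y)-f_A(Y^\star)=\mathrm{KL}(\nu_{Y^\star}\,\|\,\nu_Y).
\]
So an $\eps$-minimizer of $f_A$ describes the maximum entropy distribution up to Kullback--Leibler divergence $\eps$.

\subsection{Main Result}

The algorithm sees the group only through its \emph{root data}: the simple roots and coroots of $R$ and the list $\beta_1,\dots,\beta_m$.
These, together with $F$ and $A$, are given by rational coordinates in a basis of $\ft$.
Let $B$ be the largest bit length of a coordinate of the root data.
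If $\g$ is reductive, we use a basis made of simple coroots and central elements, and then $B=O(1)$.

\begin{theorem}[\textbf{Strongly polynomial algorithm}]\label{thm:main}
There is a deterministic algorithm with the following guarantee.
Let $G$ be a connected Lie group of dimension $d$ with a compactly embedded Cartan subalgebra $\ft$.
Let $F\in\ft^*$ be nondegenerate, suppose that $\cO(F)$ carries a Gibbs measure, and let $A\in\ft^*$ lie in the relative interior of $\hull\cO(F)$.
Given the root data, $F$, $A$ and $\eps\in(0,1)$, the algorithm outputs a rational $Y^\circ\in\ft$ with
\[
  f_A(Y^\circ)\le\inf_{Y\in\g}f_A(Y)+\eps,
\]
using $\poly(d,B,\log\eps^{-1})$ arithmetic operations.

If $G$ is compact, both conditions on $F$ hold automatically, and the number of operations is $\poly(d,\log\eps^{-1})$.
\end{theorem}

The last sentence holds because a compact group has $m=0$, a finite measure $\mu_F$, and a reductive Lie algebra.
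The place of the oracle in \cite{LV} is taken by the next theorem.

\begin{theorem}[\textbf{Strongly polynomial counting}]\label{thm:count}
There is a deterministic algorithm that takes a root system $R$ with $n$ positive roots, rational vectors $y,\lambda\ge0$, and $\delta\in(0,1)$.
It outputs a rational $\widetilde Z>0$ with $|\log\widetilde Z-\log Z(y;\lambda)|\le\delta$, using $\poly(n,\log\delta^{-1})$ arithmetic operations.
\end{theorem}

\begin{remark}[\textbf{Which noncompact orbits are covered}]\label{rem:scope}
Let $F\in\ft^*$ have an orbit that carries a Gibbs measure.
Then $F$ is nondegenerate in each of the following cases.

(a) \emph{The stabilizer of $F$ has a compactly embedded Lie algebra.}
The Hermitian forms on the noncompact root spaces then have no kernel.
By Theorem \ref{thm:neeb}, the list consists of the roots $\beta\in\Delta_p^+$, each repeated $\dim\g^\beta$ times, and this list is $W$-invariant.

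(b) \emph{The Levi factor of $\g$ is compact}, for example when $G$ is solvable.
The noncompact root spaces then lie in the complexified nilradical.
So $i[U,\overline U]\in\ft$ acts both nilpotently and semisimply, and is central.
Hence $F$ and $wF$ have the same noncompact weights, while the weights of $wF$ are the images under $w$ of those of $F$.

We make no claim about degenerate $F$, or about orbits that do not meet $\ft^*$, such as nonzero nilpotent orbits.
Neither occurs for compact groups.
\end{remark}

The proof of Theorem \ref{thm:main} has four steps.
\begin{enumerate}
\item Reduce the dual program to a polyhedral cone in $\ft$.
\item Find a unit of length for each inequality of this cone.
\item Show that, in these units, the program is well conditioned for every $F$ and $A$.
\item Run the ellipsoid method on short numbers, answering its queries by Theorem \ref{thm:count}.
\end{enumerate}
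Section \ref{sec:proof} carries out these steps, and Section \ref{sec:count} proves Theorem \ref{thm:count}.

\section{Proof of the Main Result}\label{sec:proof}

We give the argument first and defer its lemmas to the subsections.

Delete from $R$ each irreducible component whose coroots all annihilate $F$.
This changes only the constant in \eqref{eq:DH}.
From now on $R,W,r,n$ refer to what remains.
Replace $F$ and $A$ by the antidominant points of their $W$-orbits, which takes at most $n$ simple reflections each.
The orbit and the list of weights are unchanged.
Since $f_{wA}(wY)=f_A(Y)$, the change in $A$ is undone by applying $w^{-1}$ to the output.
Set
\[
  \lambda_i:=-\ip{\alpha_i^\vee}{F}\ge0,\qquad S:=A-F,\qquad N:=n+m,\qquad p:=r+m\le N.
\]
Let $\gamma_1,\dots,\gamma_p$ be the list $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_m$, and let
\[
  \cC:=\{Y\in\ft:\gamma_k(Y)\ge0\text{ for all }k\}.
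\]
If $p=0$, the orbit is a point and we output $0$.
So assume $p\ge1$.

\medskip
\textbf{(1) Reduce to the cone.}
By Lemma \ref{lem:cone}, it is enough to minimize $f_A$ over $\cC$.
By Proposition \ref{prop:factor}, on $\cC$ we have
\begin{equation}\label{eq:h}
  f_A(Y)=\mathrm{const}+\ip{Y}{S}+h(Y),\qquad
  h(Y):=\log Z(\alpha_1(Y),\dots,\alpha_r(Y);\lambda)-\sum_{j=1}^m\log\beta_j(Y),
\end{equation}
with $h(Y)=+\infty$ if some $\beta_j(Y)=0$.
Lemma \ref{lem:doubling} gives, for $Y,Y'\in\cC$ and $\tau\ge1$,
\begin{equation}\label{eq:mono}
  h(Y+Y')\le h(Y)\qquad\text{and}\qquad h(\tau Y)\ge h(Y)-N\log\tau.
\end{equation}

\textbf{(2) Find the units.}
By Lemma \ref{lem:cone}, some point of $\ft$ makes every $\gamma_k$ positive, and $S=\sum_kc_k\gamma_k$ with all $c_k>0$.
Therefore each linear program
\begin{equation}\label{eq:LP}
  s_k:=\min\{\ip{Y}{S}:Y\in\cC,\ \gamma_k(Y)=1\}
\end{equation}
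has an optimal solution $Y^{(k)}$, and $s_k\ge c_k>0$.
The vectors $F$ and $A$ enter only the objective, so Tardos's algorithm solves \eqref{eq:LP} in $\poly(d,B)$ operations.
For compact $G$ no such algorithm is needed, because $Y^{(k)}=\omega_k^\vee$ and $s_k=c_k$.
Define
\[
  \ell(Y):=(s_1\gamma_1(Y),\dots,s_p\gamma_p(Y)),\qquad Y^0:=\sum_{k=1}^p Y^{(k)}/s_k\in\cC.
\]
Then
\begin{equation}\label{eq:units}
  \ell_k(Y)\le\ip{Y}{S}\ \ (Y\in\cC),\qquad
  |\ip{Y}{S}|\le\sum_k|\ell_k(Y)|\ \ (Y\in\ft).
\end{equation}
The first inequality is \eqref{eq:LP} and homogeneity, and the second follows from $c_k\le s_k$.
Also $\ip{Y^0}{S}=p$, so $1\le\ell_k(Y^0)\le p$ for all $k$.

\medskip
\textbf{(3) Rescale the program.}
By Gaussian elimination, compute the orthogonal projection $\Pi$ of $\R^p$ onto $\ell(\ft)$, and a linear map $x\mapsto Y(x)$ with $\ell(Y(x))=\Pi x$.
Let $\theta:=\eps/(2p)$ and
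\[
  \cK:=\{x\in\R^p:\|x\|_\infty\le N+1,\ (\Pi x)_k\ge\theta\text{ for all }k\}.
\]
This body contains the ball of radius $1/2$ about $\ell(Y^0)$.
Round $\ell(Y^0)$ to a point $x^1$ within distance $1/4$ whose coordinates have $O(\log(N+1))$ bits.
Define the convex function
\[
  \varphi(x):=f_A(Y(x))-f_A(Y(x^1)).
\]

First, $\cK$ contains a nearly optimal point.
By Lemma \ref{lem:box}, the infimum of $f_A$ may be taken over those $Y\in\cC$ with $\ip{Y}{S}\le N$.
For such a $Y$, \eqref{eq:units} shows that $x:=\ell(Y+\theta Y^0)$ lies in $\cK$.
The function \eqref{eq:h} depends on $Y$ only through $\ell(Y)$, so \eqref{eq:mono} gives $f_A(Y(x))\le f_A(Y)+\theta p$.
Hence
\begin{equation}\label{eq:near}
  \min_{x\in\cK}f_A(Y(x))\le\inf_{\g}f_A+\eps/2.
\end{equation}

Second, $\varphi$ is Lipschitz.
Suppose that $0<\ell(Y')\le\tau\ell(Y)$ with $\tau\ge1$.
Then $\tau Y-Y'\in\cC$, and \eqref{eq:mono} yields
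\begin{equation}\label{eq:lip}
  h(Y)-h(Y')\le N\log\tau.
\end{equation}
If $x$ and $x'$ are within $\theta/2$ of $\cK$, then all coordinates of $\Pi x$ and $\Pi x'$ are at least $\theta/2$.
So \eqref{eq:lip} applies in both directions with $\tau=1+2\|x-x'\|/\theta$.
Together with \eqref{eq:units}, this shows that $\varphi$ is $(3N/\theta)$-Lipschitz on the $(\theta/2)$-neighborhood of $\cK$.

\medskip
\textbf{(4) Run the ellipsoid method.}
Apply Theorem \ref{thm:ellipsoid} to $\cK$ and $\varphi$, and output $Y^\circ:=Y(x)$ for the point $x$ that it returns.
By \eqref{eq:near}, $Y^\circ$ has the required accuracy.
All parameters handed to that algorithm have length $\poly(d,\log\eps^{-1})$.
The same bound therefore holds for its own work and for the number and length of its queries.

A membership query takes one multiplication by $\Pi$ and $O(p)$ comparisons.
For an evaluation query at $x\in\cK$ with error $\delta$, write
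\[
  \varphi(x)=\ip{Y(x)-Y(x^1)}{S}+\log q,\qquad q:=e^{h(Y(x))-h(Y(x^1))}.
\]
Two calls to Theorem \ref{thm:count} give $q$ up to a factor $e^{\pm\delta/2}$.
On $\cK$ the coordinates of $\Pi x$ lie in $[\theta,2N^2]$.
So the linear term has absolute value at most $2N^3$ by \eqref{eq:units}, and $|\log q|\le N\log(2N^2/\theta)$ by \eqref{eq:lip}.
We can therefore round the linear term and the approximation of $q$, by bisection, to numbers of length $\poly(d,\log\eps^{-1},\log\delta^{-1})$.
The logarithm is then computed on a short number in the usual way.

In total we use $\poly(d,B,\log\eps^{-1})$ operations.
The numbers $s_k$ and the matrices of $\Pi$ and $Y(\cdot)$ are computed once and have polynomial length.
Each query is answered from them afresh, and the answer is short, so lengths do not accumulate.
This proves Theorem \ref{thm:main}. \qed

\subsection{Ellipsoid Method}

We use the following form of optimization from membership, due to Gr\"otschel, Lov\'asz and Schrijver.

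\begin{theorem}[\textbf{Minimization from approximate values} {\cite[Section 4.3]{GLS}}]\label{thm:ellipsoid}
Let $\cK\subset\R^p$ be a convex body that lies between the balls of radii $1/4$ and $\varrho\ge1$ about a given rational point $x^1$.
Let $\varphi$ be convex and $L$-Lipschitz on the $(\theta/2)$-neighborhood of $\cK$, where $L\ge1\ge\theta$, and let $\varphi(x^1)=0$.
Suppose that we have oracles for membership in $\cK$ and for the value of $\varphi$ on $\cK$ to any requested additive error.
Then a deterministic algorithm finds a point $x$ in that neighborhood with $\varphi(x)\le\min_\cK\varphi+\eps/2$.
Its running time is polynomial in $p$, the length of $x^1$, and $\log(\varrho L/(\theta\eps))$.
\end{theorem}

\begin{proof}
Let $H:=L\varrho+2$.
The body $\cK':=\{(x,v):x\in\cK,\ \varphi(x)\le v\le H\}$ contains the ball of radius $1/4$ about $(x^1,H-1)$, and the two oracles give a weak membership oracle for it.
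For a centered convex body, weak optimization reduces to weak membership in oracle-polynomial time \cite[Section 4.3]{GLS}.
With tolerance $\eps'\le\theta/4$, we obtain a point $(x,v)$ within $\eps'$ of $\cK'$ such that $v\le v'+\eps'$ whenever the $\eps'$-ball about $(x',v')$ lies in $\cK'$.
Moving a lowest point of $\cK'$ a fraction $4\eps'$ of the way to the center gives such a pair with $v'\le\min\varphi+8H\eps'$.
Hence $\varphi(x)\le\min\varphi+(8H+L+2)\eps'$, and we choose $\eps'$ accordingly.
\end{proof}

\subsection{Factorization of the Orbital Integral}

For regular orbits of holomorphic discrete series, the next statement is contained in \cite[Theorem 4.3]{PW}.

\begin{proposition}[\textbf{Factorization}]\label{prop:factor}
If $Y\in\ft$ and all $\beta_j(Y)>0$, then
\[
  e^{\cE_F(Y)}=c'\,e^{-\ip{Y}{F}}\,Z(\alpha_1(Y),\dots,\alpha_r(Y);\lambda)\prod_{j=1}^m\beta_j(Y)^{-1}
\]
for a constant $c'>0$.
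For all other $Y\in\ft$ we have $\cE_F(Y)=+\infty$.
The closure of the projection of $\cO(F)$ to $\ft^*$ is the polyhedron
\[
  \mathcal P:=\hull(WF)+\cone(\beta_1,\dots,\beta_m).
\]
\end{proposition}

\begin{proof}
Let $\varpi$ be the law of $F+\lambda-(k\lambda)|_{\ft}$ for Haar-distributed $k\in K$.
Its Laplace transform is $e^{-\ip{Y}{F}}Z(\alpha_1(Y),\dots,\alpha_r(Y);\lambda)$.
By Kostant's theorem, its support is $\hull(WF)$.
If $G$ is compact, $\varpi$ is the projection of $\mu_F$ and we are done.

In general, nondegeneracy lets us take $\prod_j\beta_j(Y)^{-1}$ out of the sum in \eqref{eq:DH}.
By \eqref{eq:DH} for the compact group $K$, the remaining sum is a positive multiple of the Laplace transform of $\varpi$.
Let $\varpi'$ be the image of Lebesgue measure on $\R^m_{\ge0}$ under $v\mapsto\sum_jv_j\beta_j$.
Its Laplace transform is $\prod_j\beta_j(Y)^{-1}$ when all $\beta_j(Y)>0$, and is infinite otherwise.
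Thus the projection of $\mu_F$ and $c'\,\varpi*\varpi'$ have finite and equal Laplace transforms on a nonempty open set.
The two measures are therefore equal, which gives all the claims.
\end{proof}

\subsection{Restriction to a Polyhedral Cone}

\begin{lemma}\label{lem:cone}
The following statements hold.
\begin{enumerate}
\item[(i)] $\inf_\g f_A=\inf_\cC f_A$.
\item[(ii)] Some $Y\in\ft$ satisfies $\gamma_k(Y)>0$ for all $k$.
\item[(iii)] $S=\sum_kc_k\gamma_k$ for some $c_1,\dots,c_p>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $f_A$ is convex and lower semicontinuous.
It is invariant under $e^{\ad\ft}$, because this group fixes $A$ and preserves $\mu_F$.
The closure of the group is a compact torus whose fixed space is $\ft$.
Averaging $Y$ over this torus gives a point of $\ft$ and does not increase $f_A$.
On $\ft$, the function $\cE_F$ is $W$-invariant.
If $Y$ is dominant, then $Y-wY$ is a nonnegative combination of simple coroots.
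Since $A$ is antidominant, this gives $\ip{Y}{A}\le\ip{wY}{A}$.
So we may take $Y$ dominant.
By Proposition \ref{prop:factor}, a dominant $Y$ with $f_A(Y)<\infty$ lies in $\cC$.

(ii) Take a point at which all $\beta_j$ are positive, which exists by Theorem \ref{thm:neeb}, and average it over $W$.
The $\beta_j$ stay positive and the $\alpha_i$ become zero.
Now add a small positive multiple of $\sum_i\omega_i^\vee$.

(iii) A linear map sends the relative interior of a convex set onto the relative interior of its image.
So $A$ lies in the relative interior of $\mathcal P$.
Since $F$ is antidominant, $\mathcal P-F\subseteq\cone(\gamma_1,\dots,\gamma_p)$.
These two sets have the same linear span.
Indeed, the span of $WF-F$ is $W$-invariant and contains a root from each remaining component of $R$, and $W$ acts irreducibly on the span of each component.
Hence $S$ lies in the relative interior of the cone, which is the set of strictly positive combinations of the $\gamma_k$.
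\end{proof}

\subsection{Bounding Box}

The next lemma is a dual form of a familiar fact.
Under the density proportional to $e^{-c\cdot t}$ on a convex body in $\R^N$, the mean of $c\cdot t$ exceeds its minimum by at most $N$; see Kalai and Vempala \cite{KV}.

\begin{lemma}[\textbf{Scale-free bounding box}]\label{lem:box}
Let $Y\in\cC$ satisfy $f_A(Y)<\infty$ and $s:=\ip{Y}{S}>N$.
Then $f_A((N/s)Y)<f_A(Y)$.
\end{lemma}

\begin{proof}
By \eqref{eq:h} and \eqref{eq:mono}, $f_A((N/s)Y)-f_A(Y)\le N-s+N\log(s/N)<0$.
\end{proof}

\section{Strongly Polynomial Counting via String Polytopes}\label{sec:count}

This section proves Theorem \ref{thm:count}, and it does not rely on Section \ref{sec:proof}.
Here $R$ is the root system of any compact semisimple group, of rank $r\ge1$ and with $n\ge r$ positive roots.

\subsection{String polytopes}\label{sec:string}

\begin{theorem}[\textbf{Littelmann} \cite{Littelmann}; see also \cite{BZ} and {\cite[Section 1]{AB}}]\label{thm:string}
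For each reduced word $(i_1,\dots,i_n)$ of the longest element of $W$, there is a rational polyhedral cone in $\R^n_{\ge0}$ with the following property.
For $\lambda\ge0$, let $P(\lambda)$ be the polytope of points $t$ in the cone that satisfy
\[
  t_k+\sum_{l>k}\ip{\alpha_{i_k}^\vee}{\alpha_{i_l}}\,t_l\le\lambda_{i_k}\qquad(k=1,\dots,n).
\]
If $\lambda$ is integral, the irreducible character with highest weight $\lambda$ is $\sum_{t\in P(\lambda)\cap\mathbb Z^n}e^{\lambda-\sum_kt_k\alpha_{i_k}}$.
In types $A$, $B$, $C$ and $D$ there are words for which the cone is cut out by $O(n)$ explicit inequalities with bounded integer coefficients.
\end{theorem}

We use these words for the classical types.
For each of the five exceptional types we fix one word and one integer description of its cone, and for reducible $R$ we take products.
Thus $P(\lambda)$ is always given by $O(n)$ explicit inequalities whose coefficients are integers bounded by an absolute constant.
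It contains $0$, grows with $\lambda$, and satisfies $P(\tau\lambda)=\tau P(\lambda)$.

Put $u_i(t):=\sum_{k:\,i_k=i}t_k$, which is nonnegative on $P(\lambda)$.
For $y,\lambda>0$ we have the standard identities
\begin{equation}\label{eq:I}
  I(y;\lambda):=\int_{P(\lambda)}e^{-y\cdot u(t)}\,dt
  =\frac{\Psi(y;\lambda)}{\prod_{\alpha>0}\alpha(Y)}
  =Z(y;\lambda)\prod_{\alpha>0}\frac{\ip{\alpha^\vee}{\lambda}}{\ip{\alpha^\vee}{\rho}}.
\end{equation}
To check the first one for integral $\lambda$, evaluate the character with highest weight $j\lambda$ at $Y/j$, multiply by $j^{-n}e^{-\ip{Y}{\lambda}}$, and let $j\to\infty$.
Theorem \ref{thm:string} gives Riemann sums that converge to the integral, and Weyl's character formula gives the quotient.
Homogeneity and continuity extend the identity to all $\lambda>0$.
The second identity is \eqref{eq:HC}.
In particular, $P(\lambda)$ is full-dimensional for $\lambda>0$.

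\begin{lemma}[\textbf{Monotonicity and doubling}]\label{lem:doubling}
We can write $Z(y;\lambda)=\int_K\exp(-\sum_{i,j}y_i\lambda_jc_{ij}(k))\,dk$ with $0\le c_{ij}\le6n$.
For $y,\lambda\ge0$, the function $Z$ is nonincreasing in each coordinate, and $Z(\tau y;\lambda)\ge\tau^{-n}Z(y;\lambda)$ for $\tau\ge1$.
\end{lemma}

\begin{proof}
Take $c_{ij}(k):=\ip{\omega_i^\vee}{\omega_j-k\omega_j}$.
By Kostant's theorem, it suffices to bound $\ip{\omega_i^\vee}{\omega_j-w\omega_j}$ for $w\in W$.
This number is nonnegative, and it is at most the height of $\omega_j-w_0\omega_j$, where $w_0$ is the longest element.
That height equals $\sum_{\alpha>0}\ip{\alpha^\vee}{\omega_j}\le6n$.
Monotonicity follows.
For $y,\lambda>0$, a change of variables gives $I(\tau y;\lambda)=\tau^{-n}I(y;\tau\lambda)\ge\tau^{-n}I(y;\lambda)$.
Now apply \eqref{eq:I} and the continuity of $Z$.
\end{proof}

\subsection{Separation of scales}\label{sec:separation}

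We place $\lambda$ and the reciprocals of the $y_i$ on one scale.
For $z=(\lambda,\sigma)\in\R^{2r}_{\ge0}$, define
\[
  Q(z):=\{t\in P(\lambda):u(t)\le\sigma\},\qquad V(z):=\vol Q(z).
\]
For $z>0$, let $J(z):=I(y;\lambda)$ with $y_i=1/\sigma_i$.
On $\R^{2r}_{>0}$, both $V$ and $J$ are positive, nondecreasing, and homogeneous of degree $n$.

Write $Q(z)=\{t:Ct\le Dz\}$.
Here $C$ is an integer matrix with bounded entries, and each row of $D$ is zero or a coordinate vector.
By Hadamard's inequality, all minors of $C$ are bounded in absolute value by an explicit integer $\Gamma\ge1$ with $\log\Gamma=O(n\log(n+1))$.
We use the following sensitivity bound \cite[Theorem 10.5]{Schrijver}.
If a system $Ct\le b$ is feasible and a point violates each of its inequalities by at most $a$, then that point is within $\ell_\infty$-distance $n\Gamma a$ of a solution.

Fix a nonempty proper subset $T$ of the $2r$ coordinates, with indicator vector $\one_T$, and put
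\[
  n_T:=\dim Q(\one_T).
\]
For $z>0$, write $z=z'+z''$, where $z'$ is supported on $T$ and $z''$ on its complement.
Let $z_+:=\min_{i\in T}z_i$ and $z_-:=\max_{i\notin T}z_i$.
We show that $Q(z)$ is nearly a product of two polytopes when $z_-$ is much smaller than $z_+$.

\begin{lemma}[\textbf{Separation for volumes}]\label{lem:vol}
If $\kappa:=4n^3\Gamma^3z_-/z_+\le1/2$, then for every $\tau\ge1$,
\[
  |\log V(\tau z'+z'')-\log V(z)-n_T\log\tau|\le3n\kappa.
\]
\end{lemma}

\begin{proof}
The polytope $Q(\one_T)$ contains $0$, so its affine hull is a linear space $E$ of dimension $n_T$.
The polytope $Q(z')$ lies between two positive multiples of $Q(\one_T)$, so it also spans $E$.
Call a row $j$ \emph{tight} if $C_jt=D_j\one_T$ on all of $Q(\one_T)$, and \emph{slack} otherwise.
For a tight row, taking $t=0$ shows that $D_j\one_T=0$.
Hence $D_jz'=0$ and $C_j$ vanishes on $E$.

\emph{A central point.}
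Let $t^0$ be the average of $n_T+1$ affinely independent vertices of $Q(\one_T)$.
The coordinates of each vertex have a common denominator that is at most $\Gamma$.
Each slack row holds strictly at one of these vertices, and so it holds there with margin at least $1/\Gamma$.
Its margin at $t^0$ is therefore at least $1/(2n\Gamma)$.
With $t^1:=z_+t^0\in E$, we get
\begin{equation}\label{eq:margin}
  a_j:=D_jz'-C_jt^1\ge\frac{z_+}{2n\Gamma}\qquad\text{for every slack row }j,
\end{equation}
and
\begin{equation}\label{eq:big}
  Q(z')=\{v\in E:C_j(v-t^1)\le a_j\text{ for every slack row }j\}.
\end{equation}

\emph{The small factor.}
Define
\[
  Q'':=\{w\in E^\perp:C_jw\le D_jz''\text{ for every tight row }j\}.
\]
This set does not depend on $z'$.
Let $w\in Q''$.
For small $s>0$, the point $t^0+sw$ satisfies the slack inequalities of $Q(\one_T)$ and violates the tight ones by at most $sz_-$.
By the sensitivity bound, it is within Euclidean distance $n^{3/2}\Gamma sz_-$ of $Q(\one_T)\subseteq E$.
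Its distance from $E$ is $s\|w\|$, so $\|w\|\le n^{3/2}\Gamma z_-$.
Since $\|C_j\|\le\sqrt n\,\Gamma$, inequality \eqref{eq:margin} now gives
\begin{equation}\label{eq:perturb}
  |D_jz''-C_jw|\le2n^2\Gamma^2z_-\le\kappa a_j\qquad\text{for every slack row }j.
\end{equation}

\emph{The fibers.}
Let $v\in E$ and $w\in E^\perp$.
Then $v+w\in Q(z)$ if and only if $w\in Q''$ and
\[
  C_j(v-t^1)\le a_j+(D_jz''-C_jw)\qquad\text{for every slack row }j.
\]
By \eqref{eq:big} and \eqref{eq:perturb}, the fiber over each $w\in Q''$ lies between the dilates of $Q(z')$ about $t^1$ by the factors $1-\kappa$ and $1+\kappa$.
Fubini's theorem gives
\[
  (1-\kappa)^n\le\frac{V(z)}{\vol_EQ(z')\,\vol_{E^\perp}Q''}\le(1+\kappa)^n,
\]
where a point has zero-dimensional volume $1$.
Replacing $z'$ by $\tau z'$ does not increase $\kappa$, leaves $Q''$ unchanged, and multiplies $\vol_EQ(z')$ by $\tau^{n_T}$.
The lemma follows, since $\log\frac{1+\kappa}{1-\kappa}\le3\kappa$ for $\kappa\le1/2$.
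\end{proof}

\begin{proposition}[\textbf{Separation for integrals}]\label{prop:sep}
For $\delta\in(0,1)$, put
\[
  L:=64\,r^2\,9^r(2n)!/\delta^2,\qquad\Lambda:=24\,n^4\Gamma^3L^2/\delta.
\]
If $z_+/z_-\ge\Lambda$, then for every $\tau\ge1$,
\[
  |\log J(\tau z'+z'')-\log J(z)-n_T\log\tau|\le\delta.
\]
\end{proposition}

\begin{proof}
Let $\xi=(1,\dots,1,\xi_1,\dots,\xi_r)$, where the $\xi_i$ are independent exponential variables of mean $1$.
Write $\xi z$ for the coordinatewise product.
For $t\in P(\lambda)$, the probability that $u_i(t)\le\xi_i\sigma_i$ for all $i$ is $e^{-y\cdot u(t)}$.
Therefore
\begin{equation}\label{eq:mix}
  J(z)=\mathbb E\,V(\xi z)\ge e^{-r}V(z),
\end{equation}
where the inequality comes from the event that all $\xi_i\ge1$.

Call $\xi$ \emph{good} if all $\xi_i$ lie in $[1/L,L]$.
This fails with probability at most $2r/L$.
We have $V(\xi z)\le\|\xi\|_\infty^nV(z)$ and $\mathbb E\|\xi\|_\infty^{2n}\le2r(2n)!$.
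By Cauchy--Schwarz, the outcomes that are not good contribute at most
\[
  2r\sqrt{(2n)!/L}\;V(z)\le\tfrac\delta4\,J(z)
\]
to the expectation in \eqref{eq:mix}.
This estimate holds at every positive vector, in particular at both $z$ and $\tau z'+z''$.

For good $\xi$, Lemma \ref{lem:vol} applies to $\xi z$ with $\kappa\le4n^3\Gamma^3L^2/\Lambda=\delta/(6n)$.
So the ratio of the good contributions to $J(\tau z'+z'')$ and $J(z)$ is within a factor $e^{\pm\delta/2}$ of $\tau^{n_T}$.
The total logarithmic error is at most $\delta/2-\log(1-\delta/4)\le\delta$.
\end{proof}

Note that $\log\Lambda=O(n\log(n+1)+\log\delta^{-1})$.

\subsection{Short inputs}

Even for short inputs, the exponentials in the usual determinantal formulas can have exponentially many digits.
We rescale rows and columns so that all entries lie in $(0,1]$.

\begin{lemma}\label{lem:short}
For rational $y,\lambda>0$, the number $\Psi(y;\lambda)$ can be computed to additive error $2^{-s}$ in time polynomial in $n$, $s$ and the bit length of $(y,\lambda)$.
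\end{lemma}

\begin{proof}
We express $\Psi$ as a polynomial in polynomially many numbers $e^{-x}$, where each $x\ge0$ is a rational computable in polynomial time.
The polynomial will be a signed sum of $|W|\le2^n$ monomials of degree at most $2r$, and it can be evaluated at rational points in polynomial time.
This suffices.
Indeed, each $e^{-x}$ can be approximated in $[0,1]$ to error $2^{-s'}$ in polynomial time, by returning $0$ if $x>s'$ and using the Taylor series otherwise.
The resulting error in $\Psi$ is at most $2r\,2^{n-s'}$.

The sum $\Psi$ is a product over the irreducible components of $R$, so we treat one component.
For an exceptional component we use \eqref{eq:Z} directly, as it has boundedly many terms and all its exponents are nonpositive.
For a classical component, let $a,b\in\R^k$ be the standard coordinates of $Y$ and $\lambda$, so that $\ip{Y}{w\lambda}=a\cdot wb$.
In type $D$, put $\iota:=1$ if $a_kb_k<0$ and $\iota:=0$ otherwise, and then replace $a_k$ and $b_k$ by their absolute values.
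In every type, $a$ and $b$ are now decreasing.
Define
\[
  v_1:=0,\qquad v_{j+1}:=v_j+a_j(b_{j+1}-b_j),\qquad
  M_{ij}:=\exp\big((a_ib_j-v_j)-(a_ib_i-v_i)\big).
\]
The increments of $j\mapsto a_ib_j-v_j$ are $(a_i-a_j)(b_{j+1}-b_j)$.
They are nonnegative for $j<i$ and nonpositive for $j\ge i$.
Hence $0<M_{ij}\le1$.
For every permutation $\pi$ we have $\prod_iM_{i\pi(i)}=\exp(\sum_ia_ib_{\pi(i)}-a\cdot b)$.

In type $A$, this gives $\Psi=\det M$.
In types $B$ and $C$, all $a_i$ and $b_j$ are positive, and summing over sign changes gives $\Psi=\det(M_{ij}-M_{ij}e^{-2a_ib_j})$.
In type $D$, put
\[
  \zeta:=e^{-2a_kb_k},\qquad M'_{ij}:=M_{ij}e^{-2(a_ib_j-a_kb_k)},\qquad\det(M+xM')=\sum_{l=0}^kq_lx^l.
\]
Both $\zeta$ and the $M'_{ij}$ lie in $(0,1]$.
After the passage to absolute values, the Weyl sum runs over the signed permutations whose number $l$ of sign changes is congruent to $\iota$ modulo $2$.
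Each is weighted by the sign of its underlying permutation.
Also $e^{-\ip{Y}{\lambda}}=e^{-a\cdot b}\zeta^{-\iota}$.
Therefore
\[
  \Psi=\sum_{l\equiv\iota\ (\mathrm{mod}\ 2)}q_l\,\zeta^{\,l-\iota}.
\]
The coefficients $q_l$ are obtained from $k+1$ determinants by interpolation.
\end{proof}

\subsection{The counting algorithm}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Put $\delta':=\delta/(2r+3)$, and take $\Lambda$ from Proposition \ref{prop:sep} with accuracy $\delta'$.

\textbf{(1) Remove zeros.}
Replace each vanishing $y_i$ by $\delta'/(6nr(1+\sum_j\lambda_j))$.
Then replace each vanishing $\lambda_j$ by $\delta'/(6nr(1+\sum_iy_i))$.
By Lemma \ref{lem:doubling}, $\log Z$ changes by at most $2\delta'$.
By \eqref{eq:I}, it now suffices to approximate $J(z)$ for $z=(\lambda,1/y_1,\dots,1/y_r)$.

\textbf{(2) Narrow the gaps.}
Sort the coordinates of $z$.
Whenever two consecutive coordinates have ratio $\tau\Lambda$ with $\tau>1$, let $T$ be the set of coordinates above this gap.
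Divide those coordinates by $\tau$ and record the factor $\tau^{n_T}$.
The dimension $n_T$ is found by linear programming on the system $Ct\le D\one_T$, which has length $\poly(n)$.
The gap becomes exactly $\Lambda$, and the other consecutive ratios do not change.
By Proposition \ref{prop:sep}, the old value of $J$ equals the new value times the recorded factor, up to a factor $e^{\pm\delta'}$.
There are at most $2r-1$ such steps.

\textbf{(3) Round.}
Divide $z$ by its smallest coordinate, and record the $n$th power of that coordinate.
Now $z\in[1,\Lambda^{2r}]^{2r}$.
By bisection, round each coordinate up to a multiple of the largest power of $1/2$ not exceeding $\delta'/n$.
By monotonicity and homogeneity, $\log J$ changes by at most $\delta'$.
The new vector $z$ lies in $[1,2\Lambda^{2r}]^{2r}$ and has bit length $\poly(n,\log\delta^{-1})$.

\textbf{(4) Evaluate.}
The polytope $Q(\one)$ is full-dimensional, and each of its vertices has a common denominator at most $\Gamma$.
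A simplex on $n+1$ of its vertices shows that $V(\one)\ge1/(n!\,\Gamma^{n+1})$.
For the $y$ and $\lambda$ that correspond to the new $z$, equations \eqref{eq:I} and \eqref{eq:mix} give
\[
  \Psi(y;\lambda)=J(z)\prod_{\alpha>0}\alpha(Y)\ge\frac{e^{-r}}{n!\,\Gamma^{n+1}}\,(2\Lambda^{2r})^{-n}
  =2^{-\poly(n,\log\delta^{-1})}.
\]
So Lemma \ref{lem:short} yields $\Psi$, and hence $J(z)$, up to a factor $e^{\pm\delta'}$ in time $\poly(n,\log\delta^{-1})$.
Multiply by the recorded factors.
Finally, divide by the last product in \eqref{eq:I}, taken at the $\lambda$ of step (1).

The total logarithmic error is at most $(2+(2r-1)+1+1)\delta'=\delta$.
Each step uses $\poly(n,\log\delta^{-1})$ operations.
The rescaled coordinates and the recorded factors are products of polynomially many of the numbers $\Lambda^{\pm1}$ and $z_i^{\pm1}$, with $z$ as in step (1).
Hence all intermediate numbers have polynomial length.
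\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Unitary groups}

Let $G=\mathrm U(q)$, and identify $\g$ and $\g^*$ with the Hermitian matrices.
Take $F$ and $A$ diagonal with nondecreasing entries, and suppose that $F$ is not scalar.
The units in \eqref{eq:LP} are the slacks $s_k=\sum_{i\le k}(A_i-F_i)$ in the majorization inequalities.
Lemma \ref{lem:box} says that an optimal $Y^\star$ with nonincreasing entries satisfies
\[
  \sum_{k=1}^{q-1}s_k\,(Y^\star_k-Y^\star_{k+1})\le\binom q2.
\]
If $F$ is a rank-one projection, Theorem \ref{thm:main} computes the maximum entropy ensemble of pure states for any positive definite density matrix given by its spectrum.
It uses $\poly(q,\log\eps^{-1})$ operations, however small the eigenvalues are.
The same bound holds for all adjoint orbits of $\mathrm U(q)$, $\mathrm{SO}(q)$ and $\mathrm{USp}(q)$.

\subsection{Real symplectic groups}

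Let $G=\mathrm{Sp}(2q,\R)$.
Identify $\g$ and $\g^*$ with the real symmetric $2q\times2q$ matrices, so that $\ip{Y}{X}=\frac12\Tr(YX)$ and the coadjoint action is $X\mapsto gXg^\top$.
Take $F=\diag(F_1,\dots,F_q,F_1,\dots,F_q)$ with all $F_i>0$.
Its orbit consists of the positive definite matrices with symplectic eigenvalues $F_1,\dots,F_q$.
This orbit carries a Gibbs measure \cite[Theorem 1]{Neeb26}, and the stabilizer of $F$ is compact, so Remark \ref{rem:scope}(a) applies.
Here $R$ has type $A_{q-1}$, and the noncompact weights are $Y_i+Y_j$ for $i\le j$.
Theorem \ref{thm:main} again uses $\poly(q,\log\eps^{-1})$ operations.
For $F=I$, it computes the maximum entropy ensemble of centered pure Gaussian states whose average covariance matrix is given in Williamson normal form.

\subsection{Other groups}

The parameter $B$ matters only for groups that are not reductive, and there it reflects the complexity of linear programming.
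Let $\beta_1,\dots,\beta_m$ be rational linear forms that span $(\R^q)^*$ and are all positive at some point.
Let $\R^q$ act on the Heisenberg group of $\C^m$ by rotations with these weights, and let $G$ be the semidirect product.
Choose $F$ supported on the center, with the sign that makes the $\beta_j$ its noncompact weights, and put $A:=F+\sum_j\beta_j$.
By \eqref{eq:h},
\[
  f_A(Y)=\mathrm{const}+\sum_{j=1}^m\big(\beta_j(Y)-\log\beta_j(Y)\big).
\]
Any $Y$ with a finite objective value solves the system $\beta_1(Y)>0,\dots,\beta_m(Y)>0$.
So removing $B$ from Theorem \ref{thm:main} would give a strongly polynomial algorithm for solving arbitrary feasible systems of strict homogeneous linear inequalities.

\end{document}
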